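# The Torch Problem with Limited Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the capacity-$C$ torch problem, $N$ people with individual crossing times and a single torch have to cross a bridge, at most $C$ at a time. Backhouse and Truong solve it in quadratic time, using schedules in which the fastest few people make all the return trips. We ask what happens if nobody may return more than $H$ times, for a common limit $H\ge1$.

When $C$ and $H$ are both part of the input, the problem becomes strongly NP-hard. When either is fixed, it is polynomial: we give a dynamic-programming solution that takes $N^{O(\min(C,H))}$ operations. Assuming the Exponential Time Hypothesis, the exponent cannot be reduced to $o(\min(C,H))$. For unrestricted $C$ and $H$ and rational crossing times, linear programming finds in polynomial time a schedule that exceeds the optimum by at most the slowest person's crossing time. It also gives an efficient polynomial-time approximation scheme.

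---

This paper is about the following problem.

> A party of $N$ people has one torch and must get over a bridge at night. Every group that crosses, in either direction, has at most $C$ members and carries the torch. Person $i$ needs time $t.i$ to cross, and a group needs as long as its slowest member. *Nobody is willing to walk back more than $H$ times.*
>
> Find a quickest way of getting the whole party across.

Without the italicised sentence, this is the capacity-$C$ torch problem. Rote [Rot02] solved it for $C=2$, and Backhouse [Bac08] and Backhouse and Truong [BT15] solved it for arbitrary $C$. The general solution has two steps. The first replaces sequences of trips by bags (multisets) of forward trips. The second shows that some optimal bag is "ordered". In an ordered bag only the $C$ fastest people ever return, however large the party is. It is natural to ask that the work be shared.

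Sharing it changes the shape of the answer. Take $C=2$, $H=1$ and crossing times $1,1,1,2,2,2,10,10$. One might send the two slowest people together and let each of the pairs $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ go forward twice. That takes time 29. The optimum is 28, and it uses each of the three pairs within $\{1,2,3\}$ and each of the three pairs within $\{4,5,6\}$.

We show that such overlapping groups can encode arbitrary instances of the clique problem. The limited problem is therefore strongly NP-hard (theorem 19), although an instance is only a sorted list of times together with the two integers $C$ and $H$. Hardness needs both integers to be unbounded: a weaker substitute for orderedness gives an exact algorithm whose exponent is linear in the smaller of them (theorem 23). For all $C$ and $H$, the optimum can be approximated arbitrarily well in polynomial time (theorem 26).

Throughout, $2\le C<N$ and $0\le t.1\le\dots\le t.N$. Person $j$ is *slower* than person $i$ if $j>i$. We take $1\le H\le N$; section 2 shows that a solution then exists and that larger limits make no difference.

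We know of no earlier study of this optimisation problem. The closest is by Thang and Sayson [TS26], who determine, for $C=2$ and $t.i=i$, the fewest trips the fastest person can make in a time-optimal schedule. Stamina limits have also appeared in programming-contest exercises, where, as far as we recall, the question is only feasibility. Ito, Langerman and Yoshida [ILY15] prove NP-hardness for river crossings with rules about who may be together; there are no such rules here. Grouping weighted items so as to minimise the sum of the group maxima, subject to conflicts and a size bound, is the bounded max-colouring problem [BKLM09].

## 1 Outline Strategy

### 1.1 Terminology

Our vocabulary follows [BT15]. A *trip* is a set of at most $C$ people, and it is *full* if it has exactly $C$. Its *leader* is its slowest member, and $\mathit{time}.T$ is the crossing time of the leader of $T$. Unlike [BT15], we allow bags to contain empty trips, which take time 0.

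A *schedule* is a sequence of non-empty trips, alternately forward and back, that gets everyone across and obeys all the rules, including the limit $H$. We write OPT for the least total time of a schedule.

Given a bag $F$ of forward trips, $f.i$ is the number of its trips that contain person $i$. Person $i$ is a *settler* if $f.i=1$ and a *nomad* if $f.i>1$. Sizes of bags and sums over bags respect multiplicities. We write $x^+$ for $\max(x,0)$.

### 1.2 Steps of the Argument

1. Section 2 shows that the reduction from sequences to bags survives the limit.
2. Section 3 proves hardness. Adding many very slow people forces everyone else to return exactly $H$ times. The possible leaders of trips are then described by linear inequalities, and the crossing times can force any chosen inequalities to be tight. This is enough to simulate a machine with $H+1$ registers.
3. Section 4 gives the algorithms. The exact one rests on the fact that, when people are assigned to trips from slowest to fastest, at most $4H+1$ trips need be partly filled at any moment.

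## 2 Schedules Versus Plans

**Definition 1 (Plan)** A *plan* is a bag $F$ of trips such that $1\le f.i\le H+1$ for every person $i$, and

$$\sum_i (f.i-1)\;=\;|F|-1. \tag{2}$$

Its *cost* is

$$\sum_{T\in F}\mathit{time}.T\;+\;\sum_i (f.i-1)\cdot t.i. \tag{3}$$

A plan is *regular* if every trip has at least two members. □

The trips $\{i,i+1\}$, for $1\le i<N$, form a plan, so plans exist. Equation (2) is equivalent to $\sum_{T\in F}(|T|-1)=N-1$. A regular plan therefore has at most $N-1$ trips.

**Lemma 4** For every schedule there is a plan whose cost is at most the total time of the schedule.

**Proof** Let $r.i$ be the number of return trips led by $i$. Then $r.i\le H$, and $i$ makes at least $r.i+1$ forward trips. Take the bag of forward trips, and delete each person $i$ from trips until $f.i=r.i+1$. There is one fewer return trip than there are forward trips, so (2) holds. The second sum in (3) is the schedule's return time, and the first is at most its forward time. □

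**Lemma 5** Every plan can be converted, in polynomial time, into a regular plan of no greater cost.

**Proof** Since $N>C$, a plan has at least two trips and so, by (2), a nomad. While the plan is not regular, apply one of the following steps.

- If a trip is empty, delete it, and remove some nomad from one trip.
- If a trip is $\{i\}$ and $i$ is a nomad, delete it.
- If a trip is $\{i\}$ and $i$ is a settler, delete it, and substitute $i$ for a nomad in another trip.

Each step lowers both sides of (2) by one and yields a plan. Only the substitution can make a trip slower. It does so by at most $t.i$, which the deletion saves. □

**Theorem 6** OPT is the least cost of a plan, and it is attained by a regular plan. From any plan one can construct, in polynomial time, a schedule whose total time is at most the plan's cost.

**Proof** Theorem 30 of [BT15] states the following. If a bag of trips covers everybody, satisfies (2) and has all trip sizes between 2 and $C$, then it is the bag of forward trips of a legal sequence for the unlimited problem in which each return is made by one person. The proof there is a polynomial-time construction.

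For a regular plan, person $i$ returns $f.i-1\le H$ times in that sequence. So the sequence is a schedule, with total time (3). Now apply lemmas 4 and 5. □

**Example 7** In the opening example, a regular plan has seven trips and six nomads, so its returns cost at least 9. If two trips meet $\{7,8\}$, the cost exceeds 28. Otherwise $\{7,8\}$ is a trip, and each of persons $1,\dots,6$ is in two of the other six trips. At least three of these trips meet $\{4,5,6\}$, with equality only for the two triangles. Hence $\mathrm{OPT}=9+10+3\cdot2+3\cdot1=28$. □

## 3 The Hardness of the Problem

In this section $p=H+1$. We reduce cliques to register programs, programs to "spreading games", and games to the torch problem. We present the steps starting from the bridge.

### 3.1 Rotas

**Definition 8 (Rota)** Let $n$ be a multiple of $C$. Take $n$ people, called *porters*, and give them *ranks* $0,\dots,n-1$ from slowest to fastest. A *rota* is a bag of $pn/C$ full trips of porters in which every porter occurs exactly $p$ times. □

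For a bag $E$ of ranks and $0\le k\le n$, define the *slack*

$$\sigma(k)\;=\;\sum_{e\in E}\min\bigl(C,(k-e)^+\bigr)\;-\;pk. \tag{9}$$

The next lemma is a flow argument in the manner of Gale [Gal57].

**Lemma 10**

(a) If $E$ is the bag of ranks of the leaders of a rota, then $\sigma(k)\ge0$ for all $k$.

(b) If $|E|=pn/C$ and $\sigma(k)\ge0$ for all $k$, there is a rota with one trip for each $e\in E$, all of whose members have rank at least $e$.

**Proof** (a) The porters of rank below $k$ occupy $pk$ places. A trip led by rank $e$ contains at most $\min(C,(k-e)^+)$ of them.

(b) Build a network with an arc of capacity $p$ from the source to each porter. Add an arc of capacity 1 from the porter of rank $i$ to each $e\in E$ with $e\le i$, and an arc of capacity $C$ from each $e\in E$ to the sink.

Consider a cut with $k$ porters on the source side. At least $(k-e)^+$ of them have rank at least $e$. The cut therefore has capacity at least

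$$p(n-k)+\sum_{e\in E}\min\bigl(C,(k-e)^+\bigr)\;=\;pn+\sigma(k).$$

So there is an integer flow of value $pn$. It saturates all source and sink arcs, and thus describes the required rota. □

### 3.2 Spreading Games

For a bag $Y_r$ of integers and an integer $\theta$, put

$$\varphi_r(\theta)=\sum_{y\in Y_r}(\theta-y)^+ .$$

For bags of equal size and sum, the pointwise order on these functions is the classical majorisation order [HLP34].

**Definition 11 (Spreading game)** A *game* consists of integers $p\ge2$ and $W\ge1$, and *stages* $r=1,\dots,R$. Stage $r$ specifies integers $-W\le\alpha_r\le\beta_r\le W$ and a set $A_r\subseteq\{\alpha_r,\dots,\beta_r\}$.

A *solution* is a sequence $Y_0,\dots,Y_R$ of bags of integers from $[-W,W]$ such that $Y_0$ consists of $p$ zeros and, for each stage $r$:

(a) every element of $Y_r$ that lies in $[\alpha_r,\beta_r]$ belongs to $A_r$;

(b) $\varphi_r(\theta)\ge\varphi_{r-1}(\theta)$ for all integers $\theta$, with equality unless $\alpha_r<\theta<\beta_r$. □

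Call the parts of $Y_{r-1}$ and $Y_r$ that lie in $[\alpha_r,\beta_r]$ the *old* and *new* parts at stage $r$.

**Lemma 12** Condition 11(b) implies that $Y_{r-1}$ and $Y_r$ agree outside $[\alpha_r,\beta_r]$, and that the old and new parts have the same size and sum.

Conversely, these properties imply 11(b), provided that for some $l\le u$ the old part lies in $[l,u]$ and the new part avoids the open interval $(l,u)$.

**Proof** The multiplicity of $\theta$ in $Y_r$ is $\varphi_r(\theta+1)-2\varphi_r(\theta)+\varphi_r(\theta-1)$. For large $\theta$, the value $\varphi_r(\theta)$ is $|Y_r|\,\theta$ minus the sum of $Y_r$. These two facts give the first claim.

For the converse, fix $\theta$ and let $g(y)=(\theta-y)^+$. Since $g$ is convex, some affine function $\ell$ is at least $g$ on $[l,u]$ and at most $g$ outside $(l,u)$. (Take the chord, or a supporting line if $l=u$.) Then

$$\sum_{\text{new}}g\;\ge\;\sum_{\text{new}}\ell\;=\;\sum_{\text{old}}\ell\;\ge\;\sum_{\text{old}}g .$$

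Unless $\alpha_r<\theta<\beta_r$, the function $g$ is itself affine on $[\alpha_r,\beta_r]$, and so the two outer sums are equal. □

In particular, every bag in a solution has size $p$ and sum 0.

### 3.3 From Games to Bridges

**Lemma 13** From a game one can construct a torch instance with $H=p-1$, and a budget, such that OPT is within the budget exactly when the game has a solution. The crossing times are positive integers. The times, the budget, $N$ and the duration of the construction are all bounded by a polynomial in $p+W+R$.

**Proof** *Rows.* Let $C=2W+1$ and take $n=(R+2)C$ porters. Every rank can be written uniquely as $rC+y$ with $|y|\le W$. Call $r$ its *row* and $y$ its *offset*. For a bag $E$ of ranks, let $Y_r$ be the bag of offsets of its elements in row $r$.

For $0\le k\le W+1$, only row 0 contributes to (9), and $\sigma(k)=\varphi_0(k)-pk$.

Now let $1\le r\le R+1$, and suppose that each of $Y_0,\dots,Y_{r-1}$ has size $p$ and sum 0. We claim that

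$$\sigma(rC+\theta)\;=\;\varphi_r(\theta)-\varphi_{r-1}(\theta)\qquad\text{for }|\theta|\le W+1. \tag{14}$$

Indeed, $|\theta-y|\le C$ for every offset $y$. So an element with offset $y$ contributes to the sum in (9) as follows.

| Row | Contribution |
|---|---|
| at most $r-2$ | $C$ |
| $r-1$ | $C+\theta-y-(\theta-y)^+$ |
| $r$ | $(\theta-y)^+$ |
| at least $r+1$ | $0$ |

The total is $p(rC+\theta)-\varphi_{r-1}(\theta)+\varphi_r(\theta)$, which proves (14).

*The porters' times.* Call rank $rC+y$ *forbidden* if $1\le r\le R$, $\alpha_r\le y\le\beta_r$ and $y\notin A_r$. Let

$$Z=\{1,\dots,RC+W+1\}\setminus\{\,rC+\theta \mid 1\le r\le R,\ \alpha_r<\theta<\beta_r\,\}.$$

No number with offset $W$ or $-W$ is removed. The porter of rank $e$ has crossing time

$$\tau(e)\;=\;1+[\,e\text{ is forbidden}\,]+\sum_{k\in Z}\min\bigl(C,(k-e)^+\bigr),$$

where the bracket is 1 or 0.

We check that $\tau$ is non-increasing, as the ranking requires. Each term of the sum is non-increasing in $e$. If $e+1$ is forbidden and lies in row $r$, then $k=rC+W$ is in $Z$ and $1\le k-e\le C$. The term for this $k$ drops by one from $e$ to $e+1$, which compensates for the bracket.

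Put $D=pn/C+p\sum_{k\in Z}k$. By (9), every bag $E$ of $pn/C$ ranks satisfies

$$\sum_{e\in E}\tau(e)\;=\;D+\sum_{e\in E}[\,e\text{ is forbidden}\,]+\sum_{k\in Z}\sigma(k). \tag{15}$$

*The passengers.* Let

$$q=nH-pn/C+1,\qquad G=D+H\sum_{e=0}^{n-1}\tau(e),\qquad M=G+1 .$$

Here $q\ge1$, because $p\le CH$. Complete the instance with $qC$ *passengers*, each with crossing time $M$. The budget is $qM+G$. All these quantities are polynomially bounded.

*From a plan to a solution.* Take a plan whose cost is within the budget. At most $q$ of its trips contain a passenger. So exactly $q$ do, these consist entirely of passengers, and every passenger is a settler.

Suppose the other $m$ trips have sizes totalling $X$. Then

$$
\begin{array}{ll}
 & X(1-1/C)\\
\ge & \quad\{\ X\le Cm\ \}\\
 & X-m\\
= & \quad\{\ \text{(2) reads } X-n=q+m-1\ \}\\
 & n+q-1\\
= & \quad\{\ \text{definition of } q\ \}\\
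 & pn(1-1/C).
\end{array}
$$

But no porter is in more than $p$ trips, so $X\le pn$. Hence equality holds throughout, and the $m$ trips form a rota.

The returns cost $H\sum_e\tau(e)$, so the rota's trips take total time at most $D$. Let $E$ be the bag of ranks of their leaders. By (15) and lemma 10(a), $E$ contains no forbidden rank, $\sigma$ is non-negative, and $\sigma$ vanishes on $Z$.

From $\sigma(1)=\sigma(W+1)=0$ we find that $Y_0$ consists of $p$ zeros. Suppose inductively that $Y_0,\dots,Y_{r-1}$ have size $p$ and sum 0, where $r\le R$. Then (14) gives 11(b) for $|\theta|\le W+1$, including equality at $W$ and $W+1$. Both $\varphi_r$ and $\varphi_{r-1}$ vanish for $\theta\le-W$ and are affine for $\theta\ge W$. So 11(b) holds for all $\theta$, and $Y_r$ has size $p$ and sum 0 by lemma 12.

Condition 11(a) holds because no rank in $E$ is forbidden. Thus $Y_0,\dots,Y_R$ is a solution.

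*From a solution to a plan.* Let $E$ have the offsets of the solution in rows $0,\dots,R$, and $p$ copies of the offset $-W$ in row $R+1$. Then $|E|=pn/C$, and no rank in $E$ is forbidden.

We have $\varphi_{R+1}\ge\varphi_R$, since all offsets are at least $-W$. By (14), the formula for row 0 and 11(b), the slack vanishes on $Z$ and is non-negative for $k\le(R+1)C+W+1$. For larger $k$, every element contributes $C$ to (9), so $\sigma(k)=p(n-k)\ge0$.

Lemma 10(b) and (15) now give a rota whose trips take total time at most $D$. Add $q$ disjoint full trips of passengers. Equation (2) holds by the choice of $q$, and the resulting plan is within the budget. Theorem 6 completes the proof. □

### 3.4 From Cliques to Games

**Definition 16 (Program)** A *program* acts on integer registers $z_1,\dots,z_p$, initially all zero. It is a list of *instructions* $(k,U,V)$, where $1\le k<p$ and $U$ and $V$ are finite sets of integers.

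Executing $(k,U,V)$ replaces $(z_k,z_{k+1})$ by any pair in $U\times V$ that has the same sum. The program *can finish* if some sequence of choices executes all its instructions in order. □

An instance of *Multicoloured Clique* is a graph on vertices $1,\dots,\nu$, partitioned into colour classes $V_1,\dots,V_K$, with $2\le K\le\nu$. The question is whether some clique has one vertex of each colour.

**Lemma 17** From such a graph one can construct, in polynomial time, a program that can finish exactly when the clique exists. It has $K+1$ registers and $K^2$ instructions, and its sets lie in $[-S,S]$, where $S=3K\nu^3$.

**Proof** Let $\mathit{code}(v)=v+2\nu v^2$. The sum $\mathit{code}(u)+\mathit{code}(v)$ determines $u+v$, through its residue modulo $2\nu$. It therefore determines $u^2+v^2$, and hence $\{u,v\}$. (This is the familiar quadratic construction of a Sidon set; compare [ET41].)

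The first $K$ instructions are $(k,\ \mathit{code}(V_k),\ \{-S,\dots,0\})$, for $k=1,\dots,K$. They leave in register $k$ the code of a freely chosen vertex of colour $k$. The last register holds minus the total.

Next, reverse the order of the $K$ colours by $K(K-1)/2$ exchanges of neighbours, so that each pair of colours is exchanged once. To exchange colour $a$ in register $k$ with colour $b$ in register $k+1$, use the two instructions

$$\bigl(k,\ \{\mathit{code}(u)+\mathit{code}(v)\mid u\in V_a,\ v\in V_b,\ uv\text{ an edge}\},\ \{0\}\bigr),$$

$$\bigl(k,\ \mathit{code}(V_b),\ \mathit{code}(V_a)\bigr).$$

The first can be executed exactly when the two chosen vertices are adjacent. The second then has just one outcome, which restores the same two codes in the opposite order. □

**Lemma 18** Suppose a program has $p\ge2$ registers, $Q$ instructions and all its sets in $[-S,S]$, where $S\ge1$. One can construct, in time polynomial in $p+Q+S$, a game that has a solution exactly when the program can finish. The game has the same $p$, with $R=p-1+Q$ and $W=3p(2Q+1)S$.

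**Proof** Put $\rho=(2Q+1)S$ and $L=3\rho$, so that $W=pL$. Let $h_k=(2k-p-1)L$ for $1\le k\le p$.

The first $p-1$ stages separate the $p$ elements. For $1\le r<p$, take

$$\alpha_r=h_r,\qquad \beta_r=rL,\qquad A_r=\{h_r,\ rL\}.$$

We claim that $Y_r$ must consist of $h_1,\dots,h_r$ and $p-r$ copies of $rL$. By induction, the old part at stage $r$ is $p-r+1$ copies of $(r-1)L$. Since $rL-h_r=(p-r+1)L$, a new part of the same size has the same sum exactly when it contains one copy of $h_r$. By lemma 12 this step is forced, and it is legal (take $l=u=(r-1)L$). As $h_p=(p-1)L$, we reach $Y_{p-1}=\{h_1,\dots,h_p\}$.

From here on, the register contents are represented by the bag $\{c_1+z_1,\dots,c_p+z_p\}$. The *bases* $c_j$ start at $h_j$ and change in a way that depends only on the program text. For each instruction $(k,U,V)$ in turn, put

$$c'_k=c_k-2S,\qquad c'_{k+1}=c_{k+1}+2S .$$

Add a stage with interval $[h_k-L,\ h_{k+1}+L]$ and set $(c'_k+U)\cup(c'_{k+1}+V)$. Then replace $c_k,c_{k+1}$ by $c'_k,c'_{k+1}$. Throughout, $c_j+z$ is within $\rho$ of $h_j$ whenever $|z|\le S$.

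The old part at this stage is therefore $\{c_k+z_k,\ c_{k+1}+z_{k+1}\}$, and its sum is within $2\rho$ of $h_k+h_{k+1}$. Two elements both from $c'_k+U$, or both from $c'_{k+1}+V$, have a sum at distance at least $2L-2\rho=4\rho$ from $h_k+h_{k+1}$. So the new part has one element from each of the two sets. Because $c'_k+c'_{k+1}=c_k+c_{k+1}$, it represents an outcome of the instruction.

Conversely, every outcome of the instruction gives a legal step, by lemma 12 with $l=c_k-S$ and $u=c_{k+1}+S$. □

Multicoloured Clique is NP-hard, and W[1]-hard with parameter $K$. Assuming the Exponential Time Hypothesis (ETH), it cannot be solved in time $g(K)\,\nu^{o(K)}$ for any computable $g$. See [CHKX06] and [CFK+15, chapters 13 and 14].

**Theorem 19** Consider deciding whether OPT is within a given budget, with $C$ and $H$ part of the input. Even for positive integer crossing times bounded by a polynomial in $N$:

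(a) the problem is NP-complete;

(b) it is W[1]-hard with parameter $H$;

(c) assuming ETH, it cannot be solved in time $g(H)\,N^{o(H)}$ for any computable $g$. In particular, it cannot be solved in time $N^{o(\min(C,H))}$.

**Proof** By theorem 6, a regular plan is a certificate of polynomial size. Lemmas 17, 18 and 13 compose to a polynomial-time reduction from Multicoloured Clique with $H=K<C$ and $N\le\nu^{O(1)}$, the exponent being an absolute constant. Since $p$, $W$ and $R$ are at most $N$, the crossing times are polynomial in $N$. □

## 4 Constructing a Plan

### 4.1 Separated Plans

Example 7 shows that ordered bags no longer suffice. The following property replaces them. It is essentially strong separation in the sense of Leclerc and Zelevinsky [LZ98], with an added condition on full trips.

**Definition 20 (Separated)** A plan is *separated* if its trips can be listed so that the following holds. Whenever $T$ precedes $U$ and $x\in U\setminus T$, the trip $T$ is full, and every member of $T$ faster than $x$ belongs to $U$. □

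**Lemma 21** Some optimal plan is separated and has at most $N-1$ trips.

**Proof** Let $m\le N-1$ be the size of an optimal regular plan, and put $w(T)=\sum_{i\in T}2^i$. Among all listings $T_1,\dots,T_m$ of optimal plans with $m$ trips, choose one that minimises $\sum_j j\,w(T_j)$. Then $w(T_1)\ge\dots\ge w(T_m)$.

Let $T$ precede $U$, and let $x\in U\setminus T$. Since $w(T)\ge2^x$, the leader of $T$ is slower than $x$.

If $T$ is not full, move $x$ from $U$ to $T$. If some $y\in T\setminus U$ is faster than $x$, exchange $x$ and $y$ between the two trips. Either operation preserves $f$, makes neither trip slower, and strictly lowers $\sum_j j\,w(T_j)$. So neither situation occurs. □

For $0\le k\le N$, the *$k$-load* of a trip is the number of its members numbered above $k$. The trip is *$k$-open* if its $k$-load lies between 1 and $C-1$.

**Lemma 22** For every $k$, a separated plan has at most $4H+1$ trips that are $k$-open.

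**Proof** Let $T$ and $U$ be $k$-open, with $T$ preceding $U$. We claim that $T$ contains the slowest member of $U$, or $U$ contains the fastest member of $T$.

Suppose the slowest member $x$ of $U$ is not in $T$. Then $T$ is full. As $T$ is $k$-open, its fastest member $y$ satisfies $y\le k$. As $U$ is $k$-open, $k<x$. So $y\in U$, which proves the claim.

A member of one trip belongs to at most $H$ others. Each $U$ therefore accounts for at most $H$ pairs of the first kind, and each $T$ for at most $H$ of the second. If there are $s$ open trips, then $s(s-1)/2\le2Hs$. □

### 4.2 Dynamic-Programming Solution

**Theorem 23** Let $B=\binom{C+4H}{C-1}$. An optimal plan can be found with $O(HB^2N^2)$ arithmetic operations and comparisons. This number is at most $N^{O(\min(C,H))}$, and also at most $2^{O(C+H)}N^2$.

**Proof** We assign people to trips from slowest to fastest, by finding a shortest path in an acyclic graph.

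A node is a triple $(k,\Lambda,e)$, with $0\le k\le N$ and $|e|\le N$. It describes the position after persons $N,\dots,k+1$ have been assigned. The bag $\Lambda$ holds the loads of the open trips, and consists of at most $4H+1$ numbers from $\{1,\dots,C-1\}$. There are $B$ such bags. The integer $e$, a version of the "excess" of [BT15], is the number of returns so far minus the number of trips started.

For $k\ge1$, an edge from $(k,\Lambda,e)$ is given by a sub-bag $\Lambda'$ of $\Lambda$ and an integer $s\ge0$ such that $1\le|\Lambda'|+s\le H+1$. Person $k$ joins open trips with the loads in $\Lambda'$ and leads $s$ new trips.

To form the next bag $\Lambda''$, increase the elements of $\Lambda'$ by one within $\Lambda$, insert $s$ ones, and delete all elements equal to $C$. Provided that its target is a node, the edge is

$$(k,\Lambda,e)\;\longrightarrow\;(k-1,\ \Lambda'',\ e+|\Lambda'|-1),\qquad\text{of length }\ (|\Lambda'|+2s-1)\cdot t.k .$$

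The length accounts for $s$ forward trips and $|\Lambda'|+s-1$ returns.

A path from $(N,\emptyset,0)$ to a node $(0,\Lambda,e)$ with $e\ge-1$ describes a bag of trips. Adding $e+1$ empty trips makes it a plan whose cost is the length of the path. Conversely, by lemma 22, the plan of lemma 21 traces such a path. So a shortest such path gives an optimal plan.

There are $O(BN^2)$ nodes, each with $O(HB)$ outgoing edges. The transitions between bags do not depend on $k$ or $e$, and can be tabulated once within the stated bound. Finally, $B\le(5N)^{\min(C-1,\,4H+1)}$ and $B\le2^{C+4H}$. □

### 4.3 Linear-Programming Solution

Now let the crossing times be rational, and put $t.0=0$. For a fixed number $m$ of trips, introduce real variables $b_k$ and $x_{ik}$, for $1\le i\le k\le N$. The linear program is to minimise

$$\sum_k b_k\cdot t.k+\sum_i\Bigl(\sum_k x_{ik}-1\Bigr)\cdot t.i$$

subject to

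$$
\begin{gathered}
0\le x_{ik}\le b_k,\qquad \sum_i x_{ik}\le Cb_k,\qquad 1\le\sum_k x_{ik}\le H+1,\\
\sum_k b_k=m,\qquad \sum_{i,k}x_{ik}=N+m-1 .
\end{gathered}\tag{24}
$$

Take a regular plan with $m$ trips, and label each trip with its leader or with any slower person. Let $b_k$ count the trips labelled $k$, and let $x_{ik}$ count those among them that contain $i$. This satisfies (24). If the labels are the leaders, the objective is the plan's cost.

Write $a_k=b_k+\dots+b_N$ and $a_{N+1}=0$. Then

$$\sum_k b_k\cdot t.k=\sum_k a_k\bigl(t.k-t.(k-1)\bigr).$$

We round by cutting a sorted fractional solution into unit slots, a device familiar from Shmoys and Tardos [ST93].

**Lemma 25** From a rational solution of (24) with objective value $v$, one can construct in polynomial time a plan of cost at most

$$v+\sum_k\bigl(\lceil a_k\rceil-a_k\bigr)\bigl(t.k-t.(k-1)\bigr).$$

**Proof** For $1\le j\le m$, let $\lambda_j$ be the largest $k$ with $a_k>j-1$. Exactly $\lceil a_k\rceil$ of the $\lambda_j$ are at least $k$. Hence

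$$\sum_j t.\lambda_j=\sum_k\lceil a_k\rceil\bigl(t.k-t.(k-1)\bigr).$$

Let $\omega_{jk}$ be the length of the intersection of the intervals $(j-1,j]$ and $(a_{k+1},a_k]$. Define

$$y_{ij}=\sum_{k\ge i,\ b_k>0}\omega_{jk}\,x_{ik}/b_k .$$

Since $\sum_k\omega_{jk}=1$ and $\sum_j\omega_{jk}=b_k$, we have

$$0\le y_{ij}\le1,\qquad \sum_i y_{ij}\le C,\qquad \sum_j y_{ij}=\sum_k x_{ik}.$$

Moreover, $y_{ij}=0$ unless $i\le\lambda_j$.

So $y$ gives a flow of value $N+m-1$ in the following network. The arc from the source to person $i$ has lower bound 1, capacity $H+1$ and unit cost $t.i$. There is an arc of capacity 1 from $i$ to slot $j$ whenever $i\le\lambda_j$, and an arc of capacity $C$ from each slot to the sink. These other arcs cost nothing.

All bounds are integers, so an integer minimum-cost flow of the same value can be found in polynomial time. It describes a plan whose return time is at most that of the fractional solution and whose $j$th trip takes time at most $t.\lambda_j$. □

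The approximation scheme also guesses the slowest few trips, as is done with the heaviest colour classes in [BKLM09].

**Theorem 26** Let $C$ and $H$ be part of the input, and let the crossing times be rational.

(a) A schedule of total time at most $\mathrm{OPT}+t.N$ can be found in polynomial time.

(b) For $0<\varepsilon\le1/2$, a schedule of total time at most $(1+\varepsilon)\,\mathrm{OPT}$ can be found in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a fixed polynomial in the input length.

**Proof** (a) Solve the linear program for each $m\le N-1$. The least value obtained is at most OPT. The error term in lemma 25 is at most $t.N$. Apply theorem 6.

(b) By (a) we may assume $t.N>0$. Let $q=\lceil3/\varepsilon\rceil$. Consider an optimal regular plan with $m$ trips, and put $s=\min(q,m)$.

Take the $s$ trips with the slowest leaders, and round their times up to multiples of $t.N/q^2$. Call the results $w_1\ge\dots\ge w_s$. There are at most $N(q^2+1)^q$ possibilities for $(m,w_1,\dots,w_s)$. We try them all and keep the best plan found, so it suffices to analyse the correct one.

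Let $\mu_j$ be the slowest person whose time is at most $w_j$. Add to (24) the constraints

$$a_k=|\{j\le s\mid\mu_j\ge k\}|\quad\text{for }k>\mu_s,\qquad\qquad a_{\mu_s}\ge s .$$

Label the $s$ chosen trips with $\mu_1,\dots,\mu_s$ and the others with their leaders. This satisfies the enlarged program. Its optimal value $v$ therefore obeys

$$v\;\le\;\mathrm{OPT}+s\cdot t.N/q^2\;\le\;(1+1/q)\,\mathrm{OPT}.$$

In any solution of the enlarged program, each $a_k$ is an integer or is at least $q$. (If $s=m$, then $a_k=m$ for all $k\le\mu_s$.) Hence $\lceil a_k\rceil-a_k\le a_k/q$. Lemma 25 gives a plan of cost at most

$$(1+1/q)\,v\;\le\;(1+1/q)^2\,\mathrm{OPT}\;\le\;(1+\varepsilon)\,\mathrm{OPT},$$

and theorem 6 turns it into a schedule. □

Unless P = NP, the dependence on $1/\varepsilon$ cannot be made polynomial. In the instances of theorem 19, OPT is a polynomially bounded integer, so such a scheme would compute it exactly.

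## 5 Conclusion

A limit on returns affects the two halves of Backhouse and Truong's solution very differently. Their passage from sequences to bags is indifferent to who does the walking, and it carries over. Their ordering theorem depends on the fastest people being available for every trip. Without that, the choice of leaders alone can simulate a nondeterministic register machine.

Theorems 19 and 23 together classify the problem by bounds on its two parameters. It is polynomial if $C$ or $H$ is bounded, and strongly NP-hard if both are unrestricted. The upper and lower bounds have a common source. The reduction carries information from slower to faster people in the positions of $H+1$ leaders, and lemma 22 shows that $4H+1$ loads and one counter always suffice to carry it.

One parameterised question is not settled here. The problem is fixed-parameter tractable in $C+H$ and W[1]-hard in $H$, but our hard instances have large capacity. We do not know whether it can be solved in time $g(C)\,N^{O(1)}$.
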